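# A Short Proof That Randomization Beats a Finite Automaton in the Big Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Kimmel proved that an efficient randomized player can earn an expected payoff of at least $1-\epsilon$ in the Big Match against every deterministic finite automaton, without knowing its number of states $n$. We give a simpler proof of their theorem, including its complexity bounds. For $0<\epsilon\le 1$, our strategy has the following features:

- It never reconstructs the automaton's cycle. It watches one arithmetic progression of rounds at a time.
- If it ends the game, it does so within $O(n^4/\epsilon)$ rounds, whatever its random choices.
- It stores only a few counters, of length logarithmic in $n$ and $1/\epsilon$.

## 1 Introduction

A customs officer holds a single search warrant. Each morning the same truck passes her post, and each evening she learns whether it carried contraband. She keeps her job if she catches the driver or if the smuggling dies out, and she loses it if she searches a clean truck. She knows only that the driver's schedule eventually repeats. When should she use the warrant?

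The officer is playing the Big Match, a game due to Gillette [G]. Blackwell and Ferguson [BF] showed that its value against an unrestricted opponent is $1/2$. Fortnow and Kimmel [FK, Theorem 3.3] showed that against a deterministic finite automaton of unknown size, an efficient randomized player can come arbitrarily close to the maximum payoff of 1.

Theirs is the only earlier proof of this theorem that we know. Their player estimates the size of the automaton, records a window of moves and searches it for a cycle. He then bets on that cycle with small probability while checking for deviations. The analysis relies on the fact that a cycle found in a long enough window is the true one. It separates three outcomes of each iteration, shows that repeated betting ends almost surely, and estimates an expected waiting time.

We show that the officer does not need to learn the schedule. On her $k$th attempt she waits for a smuggling day and guesses that every $k$th day after it is another. She picks one of these days at random for her search, and gives up the attempt if an earlier one turns out to be clean. At most one choice per attempt is fatal, and by the pigeonhole principle one of the first $n$ attempts cannot fail. The complexity bounds then follow by counting rounds.

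The ingredients have precedents. From [FK] we keep the plan of making successive guesses, each of which can mislead the player only once, with summable risks. Lengthening a gap until it is a multiple of the period is the idea behind Floyd's cycle-finding method [K]. Smith [S, Theorem 5] uses it to predict eventually periodic sequences with finitely many errors. Hiding one real move among a uniformly random number of tests is the familiar cut-and-choose device. In related settings, Hansen, Ibsen-Jensen and Koucký [HIK] save memory in the unrestricted Big Match by acting only on sampled rounds, and Drucker [D] studies making one prediction at a time of the predictor's choosing. Our proof uses no theorem from these works.

## 2 Preliminaries

In each round $1,2,\ldots$ of the *Big Match*, player P1 chooses h or t while player P2 simultaneously chooses H or T. Both moves are then revealed, and P1 is paid as follows.

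The Big Match:

| | H | T |
|---|---|---|
| h | 1 | 0 |
| t | $0\star$ | $1\star$ |

A starred entry ends the game and is P1's *final payoff*. If P1 never plays t, his final payoff is the lim sup of his average payoff per round.

A *deterministic finite automaton* (DFA) for P2 has finitely many states, one of them initial, each labeled H or T. In every round it plays the label of its current state. Its next state is determined by its current state and P1's move.

A *probabilistic strategy* for P1 is an algorithm that tosses fair coins and, like the algorithm of [FK], keeps its variables from one round to the next. The remark after the proof covers the convention in which each move must be computed afresh from the history.

## 3 Results

**Theorem 3.1** *Let $\epsilon>0$ and $c=\lceil 1/\epsilon\rceil$. There is a probabilistic strategy $\sigma_1$ for P1 such that, for every $n$ and every $n$-state DFA for P2:*

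1. *P1's expected final payoff is at least $1-\epsilon$.*
2. *If P1 plays t, he does so by round $5cn^4$.*
3. *The move in round $i$ is computed with $O(b)$ bits of memory and in time polynomial in $b$, where $b=\log_2(2c\min(i,n))$.*

This contains Theorem 3.3 of [FK]. By part 2, the expected number of rounds, given that P1 plays t, is polynomial in $n$ and $1/\epsilon$. By part 3, the time per move is bounded by a polynomial in the length of the history and also by a polynomial in $n$.

**Proof:** Let $N_k$ be the least power of two that is at least $ck(k+1)$, so $N_k\le 4ck^2$. The strategy appears in Figure 1.

> ALGORITHM $\sigma_1$. Begin with stage 1. In stage $k$:
>
> 10: PLAY h UNTIL P2 plays T, say in round $a$. Call the rounds $a+k,\ a+2k,\ldots$ the *probes*.
>
> 20: DRAW $r$ uniformly from $\{1,\ldots,N_k\}$.
>
> 30: PLAY h before the $r$th probe and t at the $r$th probe. But IF P2 plays H at an earlier probe, begin stage $k+1$ in the next round.

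Figure 1: A strategy that watches one arithmetic progression at a time.

Fix an $n$-state DFA. Let $q_i$ be its state and $x_i$ its move in round $i$ when P1 has played only h so far. These sequences do not depend on P1's coins. Since the first t ends the game, P2 plays $x_i$ in every round $i$ that takes place.

**Lemma 3.2** *P1 never gets past stage $n$.*

**Proof:** By the pigeonhole principle, $q_u=q_v$ for some $1\le u<v\le n+1$. So the sequence $x$ has period $v-u$ from round $u$ on. One of the $v-u$ consecutive integers $u,\ldots,v-1$ is a multiple of $v-u$. Call it $k$, and note that $k\le n$.

Suppose P1 completes step 10 of stage $k$. Every stage takes at least one round, so $a\ge k\ge u$. Hence $x_{a+jk}=x_a=\mathrm{T}$ for all $j\ge1$. No probe shows H, and stage $k+1$ never begins. □ Lemma 3.2

*The payoff.* Step 30 always ends. So by the lemma, if P1 never plays t, he stays forever in step 10 of some stage. Both players then play heads forever, and the final payoff is 1. The final payoff is therefore 1 unless P1 plays t against H.

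For that to happen in stage $k$, the number $r$ must be the least $j\ge1$ with $x_{a+jk}=\mathrm{H}$. This $j$, if it exists, is determined before $r$ is drawn, so the probability is at most $1/N_k$. Summing over the stages, P1 fails to receive 1 with probability at most

$$\sum_{k\ge1}\frac1{N_k}\le\frac1c\sum_{k\ge1}\frac1{k(k+1)}=\frac1c\le\epsilon .$$

*The number of rounds.* If step 10 ends, it takes at most $n$ rounds, since repeating a state before playing T would trap P2 in a loop of H's. Step 30 takes at most $kN_k\le4cn^3$ rounds. There are at most $n$ stages, so any t is played by round $n(n+4cn^3)\le5cn^4$.

*The computation.* Besides the constant $c$ and the current step, P1 stores three counters: $k$, the number of probes remaining, and the number of rounds to the next probe. Each is at most $4ck^2$. In round $i$ we have $k\le\min(i,n)$, so each has $O(b)$ bits. A move takes a constant number of arithmetic operations on such numbers and at most $\log_2N_k$ coin tosses. □ Theorem 3.1

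**Remark:** P1 can avoid remembering any random choices. Omit step 20. At the $j$th probe of stage $k$, put $m=N_k-j+1$ and play t with probability $2^{-\lfloor\log_2m\rfloor}$, which lies in $[1/m,2/m)$. This is equivalent to tossing these coins in advance and letting $r$ be the index of the first success. The last coin always succeeds, so $r\le N_k$, and

$$\Pr[r=j]\le\frac2m\prod_{l=m+1}^{N_k}\Bigl(1-\frac1l\Bigr)=\frac2{N_k}.$$

Thus the same proof applies with $2c$ in place of $c$. All the counters are now determined by the history. A machine given only the history can rebuild them in one pass and compute the next move in time polynomial in the history's length.

## 4 Conclusion and Open Questions

To beat a DFA in the Big Match, P1 does not have to predict all of its moves. Either the T's run out, or they fill an arithmetic progression, and one such progression is enough.

We chose the strategy for the brevity of its analysis. Our bound on the number of rounds holds for every outcome of the coins, but it has higher degree in $n$ than the expected bound that the argument of [FK] yields. What is the best possible bound in terms of $n$ and $\epsilon$? Can it be attained with logarithmic memory?
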